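\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{parameterization}[theorem]{Parameterization}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Small Entries in Kernel Graph Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bakshi, Indyk, Kacham, Silwal and Zhou showed that a kernel graph on $n$ high-dimensional points, with all weights at least $\tau$, can be spectrally sparsified in time about $n\cdot\mathrm{poly}(1/\tau)$. They asked for the optimal dependence on $\tau$, even for the Gaussian and Laplacian kernels.

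We show that no fixed power of $1/\tau$ has to multiply $n$. For $\tau=n^{-t}$ with $t\le 1/6$, we compute a sparsifier in time $\Ot(nd+n^{1+t^2/(16(1-3t))})$ at constant accuracy. The excess exponent is quadratic in $t$, where earlier bounds were at best linear. Its leading term $t^2/16$ meets the limit of hashing: a smaller exponent would solve a planted near neighbor problem faster than any locality-sensitive filter can. An excess of $o(t^2)$ would also improve the classical tabulation bound for worst-case batched similarity search.

A second algorithm takes time $\Ot(nd)\cdot\exp(O(\log^2(1/\tau)/\log n))$ and assumes only algebraic connectivity at least $\tau n$. It is nearly linear down to $\tau=\exp(-\sqrt{\log n\log\log n})$. Both algorithms apply to the Gaussian, Laplacian, exponential and rational quadratic kernels. Our main tool reduces sampling independent edges of the whole graph, without loss in the exponent, to sampling edges into a set of $\mathrm{poly}(1/\tau)$ points.
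\end{abstract}

\section{Introduction}

A kernel $k$ and points $x_1,\dots,x_n\in\R^d$ define a matrix $K_{ij}=k(x_i,x_j)$ and a complete weighted graph on $[n]$. The graph has degrees $\deg_i=\sum_{j\ne i}K_{ij}$ and Laplacian $L_K$, given by $v^\top L_Kv=\sum_{i<j}K_{ij}(v_i-v_j)^2$. Writing it down takes quadratic time. For cuts, spectral clustering and Laplacian systems, the following substitute is enough.

\begin{definition}[Spectral Sparsifier]
An $\eps$-sparsifier of $K$ is a weighted graph $H$ on $[n]$ with $\Ot(n/\eps^2)$ edges such that $(1-\eps)L_K\preceq L_H\preceq(1+\eps)L_K$.
\end{definition}

For rapidly decaying kernels and unrestricted inputs, computing one takes essentially quadratic time under the strong exponential time hypothesis (SETH) \cite{ACSS20}. Bakshi et al.\ \cite{BIKSZ23} therefore measured the cost in terms of the smallest entry $\tau$ of $K$. They built edge samplers from kernel density estimation (KDE) data structures, and obtained a sparsifier from $n\cdot\mathrm{poly}(1/\tau)$ KDE queries. They left open the optimal dependence on $\tau$, singling out the Gaussian and Laplacian kernels.

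A Gaussian KDE query costs about $\tau^{-0.173}$ \cite{CKNS20}. So even an ideal reduction to that data structure would take time $n\tau^{-0.173}$, and one might expect the answer to be $n\tau^{-c}$ for a best constant $c>0$. We show that it is much smaller whenever $n$ is large compared with $1/\tau$. Our algorithms work for the following class, which contains all four kernels tabulated in \cite{BIKSZ23}.

\begin{definition}[Divisible Kernels]
A kernel $k:\R^d\times\R^d\to(0,1]$ is \emph{divisible} if for every $\theta>0$ there is a distribution $\nu_\theta$, samplable in time $O(d)$, with $k(x,y)^\theta=\E_{\omega\sim\nu_\theta}\cos\ip{\omega}{x-y}$.
\end{definition}

\begin{table}[h]
\centering
\caption{Divisible kernels. A bandwidth is absorbed by scaling the points.}
\begin{tabular}{c|c|c}
Type & $k(x,y)$ & $\nu_\theta$\\\hline
Gaussian & $e^{-\|x-y\|_2^2}$ & $N(0,2\theta I)$\\
Laplacian & $e^{-\|x-y\|_1}$ & independent Cauchy coordinates of scale $\theta$\\
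Exponential & $e^{-\|x-y\|_2}$ & multivariate Cauchy of scale $\theta$\\
Rational quadratic & $(1+\|x-y\|_2^2)^{-\beta}$ & $N(0,2\Gamma I)$ with $\Gamma\sim\mathrm{Gamma}(\beta\theta,1)$
\end{tabular}
\end{table}

\subsection{Our Results}

We start with the setting of \cite{BIKSZ23}.

\begin{parameterization}\label{par:entry}
Every entry of $K$ is at least $\tau$.
\end{parameterization}

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]\label{thm:i1}
Under Parameterization~\ref{par:entry}, for every constant $\gamma\in(0,1/48]$, an $\eps$-sparsifier can be computed in time
\[
\Ot\Big(\eps^{-2}\big(nd+n\,\tau^{-\gamma}+\tau^{-3-1/(16\gamma)}\big)\Big).
\]
For $\tau=n^{-t}$ with constant $t\le1/6$, this gives $\Ot\big(\eps^{-2}(nd+n^{1+t^2/(16(1-3t))})\big)$.
\end{theorem}

The exponent is $1+t^2/16+O(t^3)$. Our next result explains both the square and the constant.

\begin{theorem}[Informal; see Theorems~\ref{thm:filter} and~\ref{thm:worst}]\label{thm:i2}
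Let $\tau=n^{-t}$ for a constant $t\le1$.
\begin{enumerate}
\item Sparsifying Gaussian or Laplacian kernel graphs with any exponent below $1+t^2/16$ would solve a planted near neighbor problem polynomially faster than every filter algorithm. Filter algorithms include asymmetric locality-sensitive hashing.
\item Sparsifying Gaussian kernel graphs with exponent $1+o(t^2)$, as $t\to0$, would answer $m^{o(1/\alpha^2)}$ worst-case inner product search queries with gap $\alpha$, on $m$ vectors, at amortized cost $m^{o(1)}$.
\end{enumerate}
\end{theorem}

A single distant pair of points can make the smallest entry tiny. If we give up the constant $1/16$, a weaker assumption suffices.

\begin{parameterization}\label{par:gap}
The second smallest eigenvalue of $L_K$ is at least $\tau n$.
\end{parameterization}

Parameterization~\ref{par:entry} implies this one, by comparison with the complete graph.

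\begin{theorem}[Informal; see Theorem~\ref{thm:robust}]\label{thm:i3}
Under Parameterization~\ref{par:gap} with $\tau\ge1/n$, an $\eps$-sparsifier can be computed in time $\Ot(nd/\eps^2)\cdot\exp\big(O(\log^2(1/\tau)/\log n)\big)$.
\end{theorem}

In particular, the dependence on $\tau$ disappears into logarithmic factors for all $\tau\ge\exp(-O(\sqrt{\log n\log\log n}))$. Both upper bounds carry over to solving Laplacian systems (Corollary~\ref{cor:solve}).

\begin{table}[h]
\centering
\caption{Exponent of $n$ for sparsification at $\tau=n^{-t}$, with constant $\eps$ and $d=n^{o(1)}$. The first row uses the query count $\Ot(n/\tau^3)$ from Table~2 of \cite{BIKSZ23}.}
\begin{tabular}{l|c|c}
Method & Gaussian & Laplacian\\\hline
KDE framework \cite{BIKSZ23} & $1+3.173\,t$ & $1+3.5\,t$\\
Uniform edge sampling, via \cite{SS11} & $1+t$ & $1+t$\\
Theorem~\ref{thm:i1} & $1+t^2/16+O(t^3)$ & $1+t^2/16+O(t^3)$\\
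Hashing barrier (Theorem~\ref{thm:i2}) & $1+t^2/16$ & $1+t^2/16$
\end{tabular}
\end{table}

Two limits should be kept in mind. Theorem~\ref{thm:i2} consists of reductions and a lower bound in a restricted model; it is not a lower bound against all algorithms. Also, the upper bound meets the barrier to leading order as $t\to0$. We do not determine the exact exponent at a fixed $t$.

\section{Technical Overview}

Write $\Lambda\approx\ln(1/\tau)$.

\paragraph{What has to be sampled.}
When $\tau\ge1/n$, the effective resistance between $i$ and $j$ is $O(1/\deg_i+1/\deg_j)$. It therefore suffices to group vertices by degree and draw $\Ot(n)$ \emph{independent} edges by weight between the groups. After an embedding, the weights are proportional to $u_iu_je^{\ip{p_i}{p_j}}$, up to constants, for vectors with $\|p_i\|^2\le\Lambda$.

\paragraph{Where the square comes from.}
Round a vector $p$ to one of $e^S$ random codewords, and estimate $e^{\ip pa}$ from the codeword alone. Up to lower-order factors, the estimate is the true value times a lognormal variable with mean one and log-variance $\Lambda^2/(2S)$. Such a variable exceeds its mean with probability about $\exp(-\Lambda^2/(16S))$. Hence a sum of about $\exp(\Lambda^2/(16S))$ independent estimates dominates the kernel, and overshoots it by that same factor in expectation. This is the cost of rejection sampling from the sum. We can afford $S\approx\ln n$, which gives $n^{t^2/16}$.

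\paragraph{The obstacle.}
This method tabulates an estimate for every codeword and every target $a$. With nearly $n$ codewords, it allows only a few targets, which we call \emph{anchors}. Anchors suffice for estimating degrees. They do not directly give a sparsifier, since every sampled edge would end at an anchor.

\paragraph{Pairing through landmarks.}
We approximate the kernel by a nonnegative factorization $\sum_z\Phi(i,z)\Phi(j,z)$ over $\mathrm{poly}(1/\tau)$ \emph{landmarks} $z$. Given its landmark, the endpoints of a random edge are independent. So we sample an edge from a vertex to an anchor, sample a landmark for that edge, and \emph{discard the anchor}. What remains is half of a random edge of the full graph. Joining two halves with the same landmark produces a full random edge. The halves are generated separately, so their costs add and the constant $1/16$ is preserved.

\paragraph{Hardness.}
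Take $m\approx\tau^{-\rho}$ random centers, each with many copies. A point that is $\rho$-correlated with one center has noticeably larger degree than a random point, and a sparsifier reveals degrees. Hypercontractivity bounds the cost of finding these correlations by hashing. The choice $\rho=t/4$ gives $t^2/16$.

\section{Further Related Works}

\begin{remark}
Alman, Chu, Schild and Song \cite{ACSS20} and Quanrud \cite{Qua21} give almost-linear and nearly linear time sparsifiers for slowly varying kernels. Those running times do not extend to Gaussian kernels with polynomially small entries. The SETH bound $n\cdot2^{\log(1/\tau)^{0.32}}$ stated in \cite{BIKSZ23} should not be read as holding for all pairs $(n,\tau)$, since Theorem~\ref{thm:i3} is faster at $\log(1/\tau)=\sqrt{\log n}$. Its extra factor is polynomial in $n$ only when $\tau=n^{-\omega(1)}$, which is outside our range.
\end{remark}

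\begin{remark}
Hashing-based KDE began with \cite{CS17} and was improved in \cite{BIW19,CKNS20}. Its uses in linear algebra and clustering include \cite{BIMW21,MS23,SSX25}. Trading space for query time is a standard idea in near neighbor search \cite{IM98,KOR00,ALRW17}, and has also been proposed for KDE \cite{Trade}. Our quantizer is a sampling counterpart of the large-space end of the trade-off of \cite{ALRW17}. Our filter lower bound adapts their hypercontractive argument. A KDE trade-off alone does not give Theorem~\ref{thm:i1}: the edge sampler of \cite{BIKSZ23} needs a separate structure for every dyadic block of the data, so it cannot spend space close to $n$ on each.
\end{remark}

\begin{remark}
Several ingredients have known antecedents. We use random Fourier features \cite{RR07} and a binary version of them \cite{RL09}. Our landmarks are truncated positive random features \cite{SC20,Cho21}. Making two variables independent given a third is Wyner's idea \cite{Wyn75}, and our choice of codeword follows channel simulation \cite{HJMR10}. Von Luxburg, Radl and Hein \cite{vLRH14} observed that resistances in dense graphs are governed by degrees.
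\end{remark}

\subsection{Preliminaries}

We work on a real RAM with unit-cost elementary functions and standard random variates. A kernel evaluation costs $O(d)$, and $\tau$ is given. The notation $\Ot$ hides powers of $\log n$. These powers, and all constants, may depend on $\gamma$. We write $a=(1\pm\eps)b$ for $|a-b|\le\eps b$. We assume that $n$ is large and that $1/n\le\eps\le1/10$; for smaller $\eps$ one can output $K$ itself.

``With high probability'' means with failure probability $n^{-c}$, for any desired constant $c$. Expected running times count only executions in which the stated high probability events hold. The final algorithms stop after $100$ times their expected time bound.

The effective resistance is $R_{ij}=\max_{0\ne v\perp\mathbf 1}(v_i-v_j)^2/v^\top L_Kv$. The standard facts that we use are collected in Section~\ref{sec:aux}.

\section{Algorithmic Building Blocks}

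In Sections~\ref{sec:embed}--\ref{sec:edges} we assume Parameterization~\ref{par:entry} with $\tau\ge1/n$, and fix $\gamma\in(0,1/48]$. Choose a constant $\gamma_0\in(0,\gamma)$ and then a constant integer $s$ such that
\begin{equation}\label{eq:const}
\frac1{16\gamma_0}\le\frac1{16\gamma}+\frac14,
\qquad
\frac1s\Big(4+\frac1{16\gamma_0}\Big)\le\frac{\gamma-\gamma_0}2 .
\end{equation}
Put $\Lambda_0=\max\{1,\ln(1/\tau)\}$, $\Lambda=\Lambda_0+2$ and $\ell=\Lambda/s$. Note that $e^{O(\sqrt\Lambda)}=O(\tau^{-c})$ for every constant $c>0$.

\subsection{Reduction to Inner Products}\label{sec:embed}

\begin{lemma}\label{lem:embed}
In time $\Ot(nd)$ we can compute vectors $p_1,\dots,p_n$ of polylogarithmic dimension and weights $u_i>0$ such that, with high probability, for all $i,j$,
\[
\|p_i\|^2\le\Lambda,\qquad \ip{p_i}{p_j}\ge-\Lambda/2,\qquad
e^{-1}K_{ij}\le u_iu_je^{\ip{p_i}{p_j}}\le eK_{ij}.
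\]
\end{lemma}

\begin{proof}
Let $\lambda=\Lambda_0^2$ and draw $\omega_1,\dots,\omega_D\sim\nu_{1/\lambda}$. Set
\[
p_i=\sqrt{\lambda/D}\,\big(\cos\ip{\omega_l}{x_i},\ \sin\ip{\omega_l}{x_i}\big)_{l\le D}.
\]
Write $\psi_{ij}=-\ln K_{ij}\le\Lambda_0$. Then $\frac12\|p_i-p_j\|^2$ is an average of $D$ independent variables in $[0,2\lambda]$. Its mean is $\lambda(1-e^{-\psi_{ij}/\lambda})\in[\psi_{ij}-\frac12,\psi_{ij}]$. By Hoeffding's inequality with $D=O(\lambda^2\log n)$, it lies in $[\psi_{ij}-1,\psi_{ij}+\frac12]$ for all pairs.

The squared diameter is thus at most $2\Lambda_0+1$. Apply Fact~\ref{fact:ball} with $\eta=1/(10\Lambda_0)$ and move the center of the ball to the origin. Now $\|p_i\|^2\le\Lambda$ and $\ip{p_i}{p_j}\ge-\frac14\|p_i-p_j\|^2\ge-\Lambda/2$. Finally set $u_i=e^{-\|p_i\|^2/2}$, so that $u_iu_je^{\ip{p_i}{p_j}}=e^{-\|p_i-p_j\|^2/2}$.
\end{proof}

\subsection{Landmarks}

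For vectors $p$ and $w$, define
\[
Y(p,w)=\exp\Big(\frac{\ip wp}{\sqrt s}-\frac{\|p\|^2}{2s}\Big),
\qquad
f(p,w)=\min\big\{Y(p,w),\,e^{3\ell/2+2\sqrt\ell}\big\}+e^{-\ell/2}.
\]
Let $M=\lceil Ce^{7\ell/2+4\sqrt\ell}\log n\rceil$ for a large constant $C$. Draw independent standard Gaussian vectors $w_{b,l}$ for $b\in[s]$ and $l\in[M]$. The set of \emph{landmarks} is $Z=[M]^s$. For $z\in Z$ put
\[
\Phi(i,z)=\prod_{b=1}^sf(p_i,w_{b,z_b}),\qquad
G_{ij}=\frac1{|Z|}\sum_{z\in Z}\Phi(i,z)\Phi(j,z),\qquad
\widetilde K_{ij}=u_iu_jG_{ij}.
\]
None of these arrays is stored.

\begin{lemma}\label{lem:land}
We have $e^{-\Lambda/2}\le\Phi(i,z)\le e^{3\Lambda/2+O(\sqrt\Lambda)}$. Given $i,j$, in time $\Ot(M)$ we can compute $G_{ij}$ and draw $z$ with probability proportional to $\Phi(i,z)\Phi(j,z)$. With high probability, for all $i,j$,
\begin{equation}\label{eq:G}
4^{-s}e^{\ip{p_i}{p_j}}\le G_{ij}\le8^se^{\ip{p_i}{p_j}},
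\end{equation}
and hence $\widetilde K_{ij}=\Theta(K_{ij})$.
\end{lemma}

\begin{proof}
The bounds on $\Phi$ are immediate. Both the sum over $z$ and the sampling distribution factor over the $s$ coordinates of $z$, which gives the running time.

Fix $p=p_i$ and $q=p_j$, and let $\kappa=e^{\ip pq/s}\ge e^{-\ell/2}$. For standard Gaussian $w$, we have $\E\,Y(p,w)=1$ and $\E\,Y(p,w)Y(q,w)=\kappa$. Therefore
\[
\E\,f(p,w)f(q,w)\le\kappa+2e^{-\ell/2}+e^{-\ell}\le4\kappa .
\]
For a lower bound, reweight $w$ by $Y(p,w)Y(q,w)/\kappa$. Its law becomes $N((p+q)/\sqrt s,I)$. Under this law $\ln Y(p,w)$ has mean $(\|p\|^2/2+\ip pq)/s\le3\ell/2$ and variance at most $\ell$, and the same bounds hold for $q$. By Chebyshev's inequality, with probability at least $1/2$ neither value is truncated. So $\E\,f(p,w)f(q,w)\ge\kappa/2$.

The product $f(p,w)f(q,w)$ is at most $4e^{3\ell+4\sqrt\ell}$, which is at most $8e^{7\ell/2+4\sqrt\ell}$ times its mean. By the Chernoff bound, its average over $w_{b,1},\dots,w_{b,M}$ lies in $[\kappa/4,8\kappa]$ with high probability. Multiplying over $b$ gives \eqref{eq:G}.
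\end{proof}

From now on the vectors and landmarks are fixed, and satisfy Lemmas~\ref{lem:embed} and~\ref{lem:land}.

\subsection{Quantization}

Append two coordinates to obtain unit vectors
\[
\hat p_i=\Lambda^{-1/2}\big(p_i,\sqrt{\Lambda-\|p_i\|^2},\,0\big),
\qquad
\check p_i=\Lambda^{-1/2}\big(p_i,\,0,\sqrt{\Lambda-\|p_i\|^2}\big).
\]
Then $\ell\ip{\hat p_i}{\check p_a}=\ip{p_i}{p_a}/s$ for all $i,a$. With $\varphi$ the standard normal density, set
\[
\sigma=\sqrt{8\gamma_0\ell},\qquad \mu=\ell/\sigma,\qquad J=\big\lceil1/\varphi(\mu+\sigma/2+3)\big\rceil .
\]
Expanding the square in the density gives
\begin{equation}\label{eq:J}
J\le\exp\Big(\ell\Big(\frac1{16\gamma_0}+\frac12+\gamma_0\Big)+O(\sqrt\Lambda)\Big).
\end{equation}

\begin{mdframed}
\begin{algorithm}[Random Quantizer]\label{alg:quant}\mbox{}
\begin{description}
\item[Input:] The vectors $\hat p_i$ and $\check p_a$.
\item[Operation:] Independently for each $b\in[s]$:
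\begin{enumerate}
\item Draw $\xi_b\sim N(0,1)$ and standard Gaussian vectors $g_{b,1},\dots,g_{b,J}$.
\item Let $h_b(i)$ be the least $l$ with $\ip{g_{b,l}}{\hat p_i}\in[\mu+\xi_b,\mu+\xi_b+1]$, if one exists.
\end{enumerate}
\item[Output:] Codes $h(i)=(h_1(i),\dots,h_s(i))\in[J]^s$, which define the estimates
\[
X(i,a)=\prod_{b=1}^s\exp\big(\sigma\ip{g_{b,h_b(i)}}{\check p_a}-\sigma^2/2+\sigma\big).
\]
If some $h_b(i)$ does not exist, set $X(i,a)=0$.
\end{description}
\end{algorithm}
\end{mdframed}

The estimate depends on $i$ only through its code.

\begin{lemma}\label{lem:quant}
For all $i,a$,
\[
\E\,X(i,a)\le e^{O(\sqrt\Lambda)}e^{\ip{p_i}{p_a}},
\qquad
\Pr\big[X(i,a)\ge e^{\ip{p_i}{p_a}}\big]\ge e^{-\gamma_0\Lambda-O(\sqrt\Lambda)}.
\]
\end{lemma}

\begin{proof}
The $s$ factors are independent, so we consider one and drop the index $b$. Extend $g_1,g_2,\dots$ to an infinite sequence. Then $h=h(i)$ exists almost surely, and the factor is zero if $h>J$.

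The index $h$ depends only on $\xi$ and on the components of the $g_l$ along $\hat p_i$. The component of $g_h$ orthogonal to $\hat p_i$ is thus a standard Gaussian on that subspace, independent of $(\xi,h)$. Adding $\xi\hat p_i$ to it gives a standard Gaussian vector $g$, with $g_h=g+(\mu+\zeta)\hat p_i$ for some $\zeta\in[0,1]$. Since $\sigma\mu=\ell$, on the event $h\le J$ the factor equals
\[
e^{\ip{p_i}{p_a}/s}\cdot e^{\sigma\ip g{\check p_a}-\sigma^2/2}\cdot e^{\sigma(1+\zeta\ip{\hat p_i}{\check p_a})}.
\]
The middle term has mean one and the last lies in $[1,e^{2\sigma}]$. This proves the first claim.

The factor is at least $e^{\ip{p_i}{p_a}/s}$ if $\ip g{\check p_a}\in[\sigma/2,\sigma/2+1]$ and $h\le J$. The first event has probability at least $\varphi(\sigma/2+1)=e^{-\gamma_0\ell-O(\sqrt\Lambda)}$. Given any such value of $\ip g{\check p_a}$, the variable $\xi=\ip g{\hat p_i}$ is normal with variance at most one and mean at most $\sigma/2+1$ in absolute value. So $|\xi|\le\sigma/2+2$ with probability at least $1/2$. For such $\xi$, each $g_l$ passes the test in Step~2 with probability at least $\varphi(\mu+\sigma/2+3)\ge1/J$. Given $g$, the event $h\le J$ then has probability at least $1-1/e$. Multiplying these bounds, and then multiplying over the $s$ factors, proves the second claim.
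\end{proof}

\subsection{Sampling Against Anchors}

\begin{lemma}\label{lem:anchor}
Let $U\subseteq[n]$ be nonempty, and let $A$ be a multiset of $r\le\mathrm{poly}(n)$ indices. After preprocessing in time $\Ot(n\tau^{-\gamma}+r\tau^{-4/5-1/(16\gamma)})$, with high probability we can do the following.
\begin{enumerate}
\item[(a)] Draw independent pairs $(i,z)\in U\times Z$ with probability exactly proportional to $u_i\Phi(i,z)\sum_{a\in A}\Phi(a,z)$, in expected time $\Ot(\tau^{-\gamma})$ each.
\item[(b)] Estimate $\sum_{i\in U}\sum_{a\in A}u_iG_{ia}$ within $1\pm\eps$, in expected time $\Ot(\eps^{-2}\tau^{-\gamma})$.
\item[(c)] Given $i\in U$, estimate $\sum_{a\in A}G_{ia}$ within a factor $2$, in expected time $\Ot(\tau^{-\gamma})$.
\end{enumerate}
The expectations include the randomness of the preprocessing.
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg:quant} independently $N=e^{\gamma_0\Lambda+O(\sqrt\Lambda)}\log n$ times, and let $E(i,a)=\sum_{c\le N}X_c(i,a)$. By Lemma~\ref{lem:quant}, with high probability $E(i,a)\ge e^{\ip{p_i}{p_a}}$ for all pairs. By \eqref{eq:const} and \eqref{eq:J}, and since $\frac14+\frac12+2\gamma_0<\frac45$,
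\begin{equation}\label{eq:cost}
N(M+J)\,e^{O(\sqrt\Lambda)}=\Ot(\tau^{-\gamma}),
\qquad
NJ^s=\Ot\big(\tau^{-4/5-1/(16\gamma)}\big).
\end{equation}

For each copy $c$ and each code in $[J]^s$, tabulate the estimates for all $a\in A$, with their prefix sums. This takes time $\Ot(NJ^sr)$. Then compute the codes of all $i\in U$ in all copies, in time $\Ot(nNJ)$. Each weight $u_i\sum_aX_c(i,a)$ is now one table lookup. Store prefix sums of these weights over the pairs $(i,c)$.

A \emph{trial} draws $(i,c)$ by weight and then draws $a$ from the corresponding table row. Thus $(i,a)$ has probability proportional to $u_iE(i,a)$. We accept it with probability $G_{ia}/(8^sE(i,a))$, which is at most one by \eqref{eq:G}.

Evaluating $E(i,a)$ in every trial would cost a factor $N$, so we implement this test in two stages. Write $E_0=e^{\ip{p_i}{p_a}}$. The first stage passes with probability $E_0/E(i,a)$, as follows. Give each copy $c'$ a Poisson process of rate $X_{c'}(i,a)$ on $[0,\infty)$, and draw an exponential variable $\theta$ of rate $E_0$. Scanning the copies once in random order reveals whether any process has a point before time $\theta$, and the scan can stop at the first such copy. The probability that there is none is $E_0/(E_0+E(i,a))$. To turn this into the required value, we use the following correction. If the scan finds no point, it has read all $N$ values, so $E(i,a)$ is known. The second stage then computes $G_{ia}$ and accepts with probability
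\[
\frac{E_0+E(i,a)}{2E(i,a)}\cdot\frac{G_{ia}}{8^sE_0}\le1 .
\]
The overall acceptance probability is exactly $G_{ia}/(2\cdot8^sE(i,a))$; the extra factor $2$ is harmless.

To bound the cost of the scans, we bound the rate at which values are read. Fix $(i,a)$ and $\theta$, and let $B$ be the number of copies with a point before time $\theta$. In random order the scan reads at most $(N+1)/(B+1)$ values in expectation. A few very large estimates could make $E(i,a)$ large while $B$ stays small, so we add a preliminary test that caps them. Put $X'_c=\min\{X_c(i,a),E_0\}$ and $E'=\sum_cX'_c$. A trial $(i,c,a)$ first survives with probability $X'_c/X_c(i,a)$, which costs $\Ot(1)$. The two stages above are then run with $X'$ and $E'$ in place of $X$ and $E$. Lemma~\ref{lem:quant} shows that with high probability some copy has $X_c\ge E_0$, so $E'\ge E_0$ and the second stage is still valid.

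Let $\Sigma=\sum_{i,a}u_iE(i,a)$, a number we have computed. In one trial the pair $(i,a)$ survives the cap with probability $u_iE'/\Sigma$, and it is accepted with probability
\begin{equation}\label{eq:accept}
\frac{u_iE'}{\Sigma}\cdot\frac{G_{ia}}{2\cdot8^sE'}=\frac{u_iG_{ia}}{2\cdot8^s\,\Sigma}.
\end{equation}
Write $y=\theta E_0$, a standard exponential variable. Given $y$, the count $B$ is a sum of independent indicators with mean $\Omega(\min\{y,1\}E'/E_0)$, because $X'_c\le E_0$. For any such sum, $\E\frac1{B+1}=\int_0^1\E\,x^B\,dx\le\min\{1,1/\E B\}$. Averaging over $y$ and using $E'\le NE_0$, the expected scan length is $O(N\log(N+1)\,E_0/E')$. The second stage is reached with probability at most $E_0/E'$. The expected cost of a trial is therefore
\[
\Ot\Big(1+(N+M)\sum_{i,a}u_ie^{\ip{p_i}{p_a}}\big/\Sigma\Big).
\]
Divide by the total of \eqref{eq:accept} and use \eqref{eq:G}. The expected cost of an acceptance is
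\[
\Ot\Big(N+M+\Sigma\Big/\sum_{i,a}u_ie^{\ip{p_i}{p_a}}\Big).
\]
By Lemma~\ref{lem:quant}, the last ratio has expectation at most $Ne^{O(\sqrt\Lambda)}$ over the preprocessing. By \eqref{eq:cost}, an acceptance costs $\Ot(\tau^{-\gamma})$ in expectation.

For (a), take an accepted pair $(i,a)$, draw $z$ proportionally to $\Phi(i,z)\Phi(a,z)$, and discard $a$. For (b), apply Fact~\ref{fact:reject} to the total acceptance probability in \eqref{eq:accept}. For (c), do the same with trials restricted to the given $i$.
\end{proof}

\subsection{Weighted Edge Sampling}\label{sec:edges}

For nonempty $V\subseteq[n]$, let $u(V)=\sum_{j\in V}u_j$ and $F_V(z)=\sum_{j\in V}u_j\Phi(j,z)$. The \emph{anchors of $V$} are a multiset $A_V$ of
\[
r=\eps^{-2}e^{2\Lambda+O(\sqrt\Lambda)}\log n=\Ot(\eps^{-2}\tau^{-11/5})
\]
indices, drawn independently from $V$ with probabilities $u_j/u(V)$. By Lemma~\ref{lem:land}, all values of $\Phi$ are within a factor $e^{2\Lambda+O(\sqrt\Lambda)}$ of each other. Since $|Z|\le\mathrm{poly}(n)$, the Chernoff bound gives, with high probability,
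\begin{equation}\label{eq:F}
\widehat F_V(z):=\frac{u(V)}r\sum_{a\in A_V}\Phi(a,z)=(1\pm\eps)F_V(z)\qquad\text{for all }z\in Z.
\end{equation}

\begin{mdframed}
\begin{algorithm}[Edge Sampling by Pairing]\label{alg:pair}\mbox{}
\begin{description}
\item[Input:] Nonempty sets $U,V\subseteq[n]$, possibly equal, and a count $T$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Draw $A_U$ and $A_V$. Preprocess $(U,A_V)$ and $(V,A_U)$ by Lemma~\ref{lem:anchor}.
\item Compute a $(1\pm\eps)$ estimate $W$ of $\widehat W=\frac{u(V)}r\sum_{i\in U}\sum_{a\in A_V}u_iG_{ia}$.
\item Draw $T$ \emph{requests} $(i,z)$ from the sampler for $(U,A_V)$.
\item Draw \emph{offers} $(j,z)$ from the sampler for $(V,A_U)$. For each $z$ and $l$, match the $l$-th request with landmark $z$ to the $l$-th offer with landmark $z$. Stop when all requests are matched.
\end{enumerate}
\item[Output:] $W$ and the $T$ matched pairs $(i,j)$.
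\end{description}
\end{algorithm}
\end{mdframed}

The count $T$ may be chosen after Step~2.

\begin{theorem}[Weighted Edge Sampling]\label{thm:pair}
With high probability over Steps~1 and~2, the output pairs are independent, and each equals $(i,j)\in U\times V$ with probability $(1\pm3\eps)\widetilde K_{ij}/W$. The expected time is
\[
\Ot\big((n+T)\tau^{-\gamma}+\eps^{-2}\tau^{-3-1/(16\gamma)}\big).
\]
\end{theorem}

\begin{proof}
A request equals $(i,z)$ with probability $u_i\Phi(i,z)\widehat F_V(z)/(|Z|\widehat W)$. An offer has probability proportional to $u_j\Phi(j,z)\widehat F_U(z)$. Given its landmark $z$, the vertex of an offer therefore has the law $u_j\Phi(j,z)/F_V(z)$ exactly; the anchors have cancelled.

View the offers as an infinite sequence, and condition on the requests and on the landmarks of all offers. This determines the matching. The vertices of the matched offers are still independent, each with the law above. Hence the output pairs are independent, and each has the law
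\[
\Pr[(i,j)]=\sum_z\frac{u_i\Phi(i,z)\widehat F_V(z)}{|Z|\widehat W}\cdot\frac{u_j\Phi(j,z)}{F_V(z)}
=(1\pm\eps)\frac{\widetilde K_{ij}}{\widehat W}=(1\pm3\eps)\frac{\widetilde K_{ij}}W,
\]
by \eqref{eq:F}.

It remains to count the offers. Let $\pi$ be the distribution on $Z$ proportional to $F_U(z)F_V(z)$. The landmark of a request has law proportional to $F_U\widehat F_V$, and that of an offer has law proportional to $\widehat F_UF_V$. By \eqref{eq:F}, both laws are within a factor $2$ of $\pi$ at every $z$. By Lemma~\ref{lem:land},
\[
\pi(z)=\frac{F_U(z)F_V(z)}{|Z|\sum_{i\in U,j\in V}u_iu_jG_{ij}}\ge\frac{e^{-\Lambda}}{|Z|\,8^se^{\Lambda}}=:\pi_0 .
\]
Since $|Z|=\Ot(e^{7\Lambda/2+O(\sqrt\Lambda)})$, we have $1/\pi_0=\Ot(\tau^{-5.6})$.

With high probability, every landmark $z$ receives at most $4T\pi(z)+O(\log n)$ requests. Among the first $T'=C(T+\pi_0^{-1}\log n)$ offers, it receives at least $T'\pi(z)/4$. For a large constant $C$ these offers match all requests. Steps~3 and~4 thus cost $\Ot(T\tau^{-\gamma}+\tau^{-6})$, and $6\le3+1/(16\gamma)$. Lemma~\ref{lem:anchor} and the value of $r$ bound the cost of Steps~1 and~2.
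\end{proof}

\begin{lemma}[Degrees]\label{lem:deg}
With high probability, all degrees can be estimated within a constant factor in expected time $\Ot(n\tau^{-\gamma}+\tau^{-3-1/(16\gamma)})$.
\end{lemma}

\begin{proof}
Take anchors $A$ of $[n]$ with $\eps=1/10$. By \eqref{eq:F},
\[
u_i\frac{u([n])}r\sum_{a\in A}G_{ia}=(1\pm\eps)\sum_j\widetilde K_{ij}=\Theta(\deg_i+1).
\]
This is $\Theta(\deg_i)$, since $\deg_i\ge\tau(n-1)\ge1/2$. Apply Lemma~\ref{lem:anchor}(c).
\end{proof}

\subsection{Neighbor Sampling Without a Bound on the Entries}

We now give a simpler sampler, which quantizes both endpoints. It loses a constant factor in the exponent, but it needs no bound on the diameter and has only logarithmic overhead.

\begin{theorem}[Weighted Neighbor Sampling]\label{thm:nbr}
Suppose $\deg_i\ge\tau(n-1)$ for all $i$, and let $r=\lceil C\eps^{-2}\log n\rceil$ for a large constant $C$. With high probability, we can compute for every $i$ a $(1\pm\eps)$ estimate of $\deg_i$, and $r$ neighbors $j$ drawn with probabilities $K_{ij}/\deg_i$. All samples are independent. The expected time is $\Ot(nd/\eps^2)\cdot\exp(O(\log^2(1/\tau)/\log n))$.
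\end{theorem}

\begin{proof}
Let $\Lambda_0=\max\{1,\ln(1/\tau)\}$ and $b=\lfloor\frac12\log_2n\rfloor$. Give each point a code $c_i\in\{\pm1\}^b$, with independent coordinates generated as follows. Draw $\omega\sim\nu_{1/\Lambda_0}$ and a uniform phase $\phi$. Independently for each $i$, choose a sign with mean $\cos(\ip\omega{x_i}+\phi)$.

For $i\ne j$, the quantity $\hat\kappa=\frac2b\ip{c_i}{c_j}$ is an average of $b$ independent variables in $[-2,2]$, with mean $\kappa=K_{ij}^{1/\Lambda_0}$. Define
\[
X_{ij}=\max\{0,\hat\kappa+3/\sqrt b\}^{\Lambda_0}.
\]
By Chebyshev's inequality, $X_{ij}\ge K_{ij}$ with probability at least $5/9$. Let $\kappa_0=\max\{\kappa,1/e\}$. From $1+x\le e^x$ we get
\[
X_{ij}\le\kappa_0^{\Lambda_0}\exp\big(\Lambda_0(\hat\kappa-\kappa+3/\sqrt b)/\kappa_0\big).
\]
Hoeffding's lemma now gives
\[
\E X_{ij}\le Q\max\{K_{ij},\tau\},\qquad
Q=\exp\big(3e\Lambda_0/\sqrt b+2e^2\Lambda_0^2/b\big)=\exp\big(O(1+\Lambda_0^2/\log n)\big).
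\]

Let $E_{ij}$ be the sum of $O(\log n)$ independent copies of $X_{ij}$. With high probability $E_{ij}\ge K_{ij}$ for all $i\ne j$. The row sum $e_i=\sum_{j\ne i}E_{ij}$ has expectation $O(Q\log n)(\deg_i+\tau(n-1))=O(Q\log n)\deg_i$.

In one copy there are at most $\sqrt n$ codes. Group the points by code. For each pair of codes, tabulate the value of $X$ times the size of the second group, reducing that size by one when the codes agree. Prefix sums of these $\Ot(n)$ numbers give every $e_i$. They also let us draw $j\ne i$ with probability $E_{ij}/e_i$ in time $\Ot(1)$.

Accept $j$ with probability $K_{ij}/E_{ij}$, and continue until $r$ acceptances. A trial costs $\Ot(d)$ and succeeds with probability $\deg_i/e_i$. Fact~\ref{fact:reject} gives the samples, the estimates and the time bound.
\end{proof}

\section{Linear Algebra Applications}

\subsection{Spectral Sparsification}

\begin{mdframed}
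\begin{algorithm}[Sparsification by Pairing]\label{alg:sparse}\mbox{}
\begin{description}
\item[Input:] Points $x_1,\dots,x_n$, a bound $\tau\ge1/n$, and an accuracy $\eps$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Construct the vectors and the landmarks. Using Lemma~\ref{lem:deg}, partition $[n]$ into $O(\log n)$ nonempty classes $V_a$, with $\deg_i=\Theta(D_a)$ for $i\in V_a$.
\item For each ordered pair $(a,b)$, run Algorithm~\ref{alg:pair} on $(V_a,V_b)$. Given its estimate $W_{ab}$, draw $T_{ab}=\lceil C\eps^{-2}W_{ab}(1/D_a+1/D_b)\log n\rceil$ pairs.
\item For each pair $(i,j)$ drawn with $i\ne j$, add to $H$ the edge $\{i,j\}$ with weight $W_{ab}K_{ij}/(2T_{ab}\widetilde K_{ij})$.
\end{enumerate}
\item[Output:] The graph $H$.
\end{description}
\end{algorithm}
\end{mdframed}

\begin{theorem}\label{thm:main}
Let $k$ be divisible, and fix $\gamma\in(0,1/48]$. If all entries of $K$ are at least $\tau$, then with probability at least $9/10$ an $\eps$-sparsifier can be computed in time
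\[
\Ot\Big(\eps^{-2}\big(nd+n\tau^{-\gamma}+\tau^{-3-1/(16\gamma)}\big)\Big).
\]
For $\tau=n^{-t}$ with constant $t\in(0,1/6]$, the time is $\Ot\big(\eps^{-2}(nd+n^{1+t^2/(16(1-3t))})\big)$.
\end{theorem}

\begin{theorem}\label{thm:robust}
Let $k$ be divisible, and suppose $\lambda_2(L_K)\ge\tau n\ge1$ with $\tau\le1$. With probability at least $9/10$, an $\eps$-sparsifier can be computed in time $\Ot(nd/\eps^2)\cdot\exp(O(\log^2(1/\tau)/\log n))$.
\end{theorem}

Both proofs use the following bound.

\begin{lemma}[Bounding Resistances]\label{lem:res}
If all weights are at most one and $\lambda_2(L_K)\ge1$, then $R_{ij}\le8(1/\deg_i+1/\deg_j)$.
\end{lemma}

\begin{proof}
Let $v\perp\mathbf1$ and $\mathcal E=v^\top L_Kv\ge\|v\|^2$. Put $\bar v_i=\sum_{j\ne i}K_{ij}v_j/\deg_i$. By Jensen's inequality,
\[
(v_i-\bar v_i)^2\le\frac{\sum_{j\ne i}K_{ij}(v_i-v_j)^2}{\deg_i}\le\frac{\mathcal E}{\deg_i},
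\qquad
\bar v_i^2\le\frac{\sum_{j\ne i}K_{ij}v_j^2}{\deg_i}\le\frac{\mathcal E}{\deg_i}.
\]
So $v_i^2\le4\mathcal E/\deg_i$. Now use $(v_i-v_j)^2\le2v_i^2+2v_j^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\tau<1/n$, the stated bound exceeds $\eps^{-2}(nd+\tau^{-6})$. In that case apply the embedding of Lemma~\ref{lem:embed}, whose dimension is now $O(\Lambda_0^4\log n)$, to get constant-factor approximations of all entries. Compute the resistances of this explicit graph, sample $O(\eps^{-2}n\log n)$ edges by weight times resistance, and reweight them using their true kernel values. Fact~\ref{fact:ss} gives a sparsifier. In this case only, $\Ot$ also hides powers of $\log(1/\tau)$.

Otherwise run Algorithm~\ref{alg:sparse}. Condition on the partition and on Steps~1 and~2 of every call to Algorithm~\ref{alg:pair}. By Theorem~\ref{thm:pair} the edges are independent, and the ordered pair $(i,j)$ contributes expected weight $(1\pm3\eps)K_{ij}/2$. So the edge $\{i,j\}$ has expected weight $(1\pm3\eps)K_{ij}$. Since $\widetilde K_{ij}=\Theta(K_{ij})$, Lemma~\ref{lem:res} shows that the weight of any one sample times its resistance is
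\[
O\Big(\frac{W_{ab}}{T_{ab}}\Big(\frac1{D_a}+\frac1{D_b}\Big)\Big)=O\Big(\frac{\eps^2}{C\log n}\Big).
\]
For large $C$, Fact~\ref{fact:ss} shows that $L_H$ approximates $L_K$ within $1\pm O(\eps)$. We rescale $\eps$.

The probabilities in Theorem~\ref{thm:pair} sum to one, so $W_{ab}=\Theta(\sum_{i\in V_a,j\in V_b}K_{ij})$. Therefore
\[
\sum_{a,b}W_{ab}\Big(\frac1{D_a}+\frac1{D_b}\Big)=O\Big(\sum_i\frac{\deg_i+1}{\deg_i}\Big)=O(n),
\]
and $H$ has $O(\eps^{-2}n\log n)$ edges. Each costs $\Ot(d+M)$ in Step~3. The remaining costs are bounded by Lemmas~\ref{lem:embed} and~\ref{lem:deg} and by $O(\log^2n)$ applications of Theorem~\ref{thm:pair}. Markov's inequality turns the expected time into a worst-case bound.

For the last claim, take $\gamma=t/(16(1-3t))\le1/48$. Then $\tau^{-3-1/(16\gamma)}=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Evaluating $L_K$ at the $i$th standard basis vector gives $\deg_i\ge\lambda_2(L_K)(1-1/n)\ge\tau(n-1)$. So Theorem~\ref{thm:nbr} applies. Suppose first that each sample $j$ drawn at $i$ is given the weight
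\[
\frac1r\cdot\frac{\deg_i\deg_j}{\deg_i+\deg_j}.
\]
The samples drawn at $i$ contribute $K_{ij}\deg_j/(\deg_i+\deg_j)$ to the expected weight of $\{i,j\}$. Those drawn at $j$ bring the total to $K_{ij}$. By Lemma~\ref{lem:res}, weight times resistance is at most $8/r$, so Fact~\ref{fact:ss} applies. Replacing the degrees by their estimates changes every weight by a factor $1\pm\eps$. We again rescale $\eps$ and apply Markov's inequality.
\end{proof}

\paragraph{Hardness for spectral sparsification.}
We compare sparsification with the following search problem.

\begin{definition}[Planted Near Neighbors]
Let $d=\lceil\ln^2n\rceil$. Draw $m$ uniform \emph{centers} in $\{\pm1\}^d$. Each of $n$ \emph{queries} picks a uniform center and flips each coordinate independently with probability $(1-\rho)/2$. The task is to name the center of every query.
\end{definition}

\begin{definition}[Filter Algorithms]
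A filter algorithm chooses pairs of sets $A_j,B_j\subseteq\{\pm1\}^d$, possibly at random, independently of the input. A query must lie in some $B_j$, with its own center in $A_j$, with probability at least $1/2$. If $A_j$ contains $a_j$ centers and $B_j$ contains $b_j$ queries, the cost is $\E\sum_j(a_j+b_j+a_jb_j)$.
\end{definition}

The cost counts insertions into buckets and comparisons inside buckets. Finding the buckets is free.

\begin{theorem}[Hashing Barrier]\label{thm:filter}
Fix $t\in(0,1]$ and $\delta\in(0,t^2/16)$. Let $\rho=t/4$ and $m=\lceil n^{t\rho-\delta}\rceil$.
\begin{enumerate}
\item[(a)] Every filter algorithm has cost $\Omega(n^{1+t^2/16-\delta/2})$.
\item[(b)] Suppose $\frac12$-sparsifiers of Gaussian, or of Laplacian, kernel graphs with entries at least $n^{-t}$ can be computed with probability $9/10$ in time $\Ot(dn^{1+t^2/16-\delta})$. Then the planted problem can be solved with high probability in time $\Ot(n^{1+t^2/16-\delta})$.
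\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\alpha_j,\beta_j$ be the uniform measures of $A_j,B_j$, and let $T$ be the cost. Each query is uniform and is independent of the centers it did not pick. Hence
\[
\E\sum_j\alpha_j\le\frac Tm,\qquad
\E\sum_j\beta_j\le\frac Tn,\qquad
\E\sum_j\alpha_j\beta_j\le\frac T{n(m-1)}.
\]
Let $\theta=1/(1+\rho^2)$. Apply Fact~\ref{fact:hyper}, and then H\"older's inequality with weights $1-\theta$, $\frac12$ and $\theta-\frac12$:
\[
\frac12\le\E\sum_j\alpha_j^{1/2}\beta_j^\theta
=\E\sum_j\alpha_j^{1-\theta}\beta_j^{1/2}(\alpha_j\beta_j)^{\theta-1/2}
\le\frac T{(m-1)^{1/2}n^\theta}.
\]
Since $\theta\ge1-\rho^2$, the exponent of $T$ is at least $1-\rho^2+(t\rho-\delta)/2=1+t^2/16-\delta/2$.

(b) With high probability, every center is picked by at most $2n/m$ queries, and the normalized inner product of any two input vectors is within $\eta=O(1/\sqrt{\ln n})$ of its mean. That mean is $\rho$ for a query and its center, $\rho^2$ for two queries with the same center, and zero otherwise. On a scaled cube both kernels are exponential in the Hamming distance. Scale so that
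\[
k(x,y)=n^{-t(1-\ip xy/d)/(1+\eta)}.
\]
Then all entries are at least $n^{-t}$.

Fix a bit position. Form a point set from all queries and $\lceil n/m\rceil$ copies of each center whose index has a one in that position. It has between $n$ and $3n$ points. If the center of a query is included, its degree is at least
\[
(n/m)\,n^{-t(1-\rho)-o(1)}=n^{1-t+\delta-o(1)}.
\]
Otherwise its degree is at most $n^{1-t+o(1)}+n^{1-t+\delta-t(\rho-\rho^2)+o(1)}$, which is polynomially smaller. A sparsifier preserves degrees within a constant factor, so it reveals this bit for every query. We repeat $O(\log n)$ times for each position and take majorities.
\end{proof}

Fast matrix multiplication can beat filters on planted instances \cite{Val15}, so the constant $1/16$ is a barrier only for hashing. The order $t^2$ is tied to a worst-case problem as well.

In \emph{gap inner product search}, we are given $m$ unit data vectors, $n$ unit queries, a threshold $\vartheta\in[-1,1]$ and a gap $\alpha>0$. For each query we must distinguish the case that some inner product is at least $\vartheta+\alpha$ from the case that all are at most $\vartheta$. Tabulation \cite{IM98,KOR00} gives amortized cost $\mathrm{poly}(d\log n)$ once $n\ge m^{C/\alpha^2}$. We know of no method that achieves amortized cost $m^{o(1)}$ with $m^{o(1/\alpha^2)}$ queries. For data structures with constantly many probes, the quadratic dependence is necessary \cite{AIP06}.

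\begin{theorem}[Worst-Case Barrier]\label{thm:worst}
Suppose $\frac12$-sparsifiers of Gaussian kernel graphs with entries at least $n^{-t}$ can be computed with probability $9/10$ in time $\Ot(dn^{1+f(t)})$, where $0\le f(t)=o(t^2)$ as $t\to0$. Then for every $\eta>0$ and all sufficiently small constant $\alpha>0$, gap inner product search with $n=\lceil m^{\eta/\alpha^2}\rceil$ queries can be solved with high probability in time $\Ot(dnm^\eta)$.
\end{theorem}

\begin{proof}
Append to each query a random sign vector in dimension $\lceil\ln^2n\rceil$, scaled to norm $2$. Append zeros to the data vectors, and take $\lceil n/m\rceil$ copies of each. A query $y$ and a data vector $x$ now have squared distance $6-2\ip xy\le8$. With high probability, any two queries have squared distance in $[8-o(1),13]$.

Let $t=13\alpha/\eta$, and multiply all squared distances by $\theta=(t/13)\ln n$. All entries are then at least $n^{-t}$, and $e^{\alpha\theta}=n^{\alpha^2/\eta}\ge m$. A query with all inner products at most $\vartheta$ has degree at most $3ne^{-\theta(6-2\vartheta-o(1))}$, because $6-2\vartheta\le8$. A query with an inner product at least $\vartheta+\alpha$ has degree at least
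\[
(n/m)\,e^{-\theta(6-2\vartheta-2\alpha)}\ge ne^{-\theta(6-2\vartheta-\alpha)}.
\]
A sparsifier separates the two cases, and $O(\log n)$ repetitions boost the success probability. Finally, $n^{f(t)}=O(m^{169f(t)/(\eta t^2)})$, which is $O(m^\eta)$ for small $\alpha$.
\end{proof}

\subsection{Solving Laplacian Systems}

\begin{corollary}\label{cor:solve}
Under the assumptions and within the time bound of Theorem~\ref{thm:main} or Theorem~\ref{thm:robust}, given $b\perp\mathbf1$, with probability at least $4/5$ we can compute $x$ with $\|x-L_K^+b\|_{L_K}\le O(\eps)\|L_K^+b\|_{L_K}$.
\end{corollary}

\begin{proof}
Let $H$ be an $\eps$-sparsifier. On $\mathbf1^\perp$, the eigenvalues of $L_K^{1/2}L_H^+L_K^{1/2}$ lie in $[\frac1{1+\eps},\frac1{1-\eps}]$. So $\|L_H^+b-L_K^+b\|_{L_K}\le\frac\eps{1-\eps}\|L_K^+b\|_{L_K}$. The solver of \cite{ST14} approximates $L_H^+b$ to relative error $\eps$ in the $L_H$-norm, in time nearly linear in the size of $H$. The two norms agree within a constant factor.
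\end{proof}

\section{Auxiliary Inequalities}\label{sec:aux}

\begin{fact}[Matrix Chernoff bound for edges \cite{SS11,Tro12}]\label{fact:ss}
Let $H$ be a sum of independent random edges with nonnegative weights. Suppose the expected total weight of each $\{i,j\}$ is $(1\pm\eps)K_{ij}$, where $\eps\le1/3$. Suppose also that every sampled edge $\{i,j\}$ has weight at most $\eps^2/(CR_{ij}\log n)$, for a large constant $C$. Then with high probability $(1-3\eps)L_K\preceq L_H\preceq(1+3\eps)L_K$.
\end{fact}

\begin{fact}[Rejection sampling]\label{fact:reject}
Run independent identical trials with acceptance probability $\pi$ until $r$ are accepted, and let $T$ be the number of trials. The accepted values are independent, and $\E T=r/\pi$. If $r\ge C\eps^{-2}\log n$, then by the Chernoff bound $r/T=(1\pm\eps)\pi$ with high probability.
\end{fact}

\begin{fact}[Jung's theorem and \cite{BC03}]\label{fact:ball}
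A set of $n$ points in $\R^D$ with diameter $\Delta$ lies in a ball of radius $\Delta/\sqrt2$. An enclosing ball whose radius is within $1+\eta$ of the smallest can be found in time $O(nD/\eta^2)$.
\end{fact}

\begin{fact}[Two-function hypercontractivity \cite{OD14}]\label{fact:hyper}
Let $x,y$ be $\rho$-correlated uniform points of $\{\pm1\}^d$, and let $A,B$ have measures $\alpha,\beta$. If $p,q\ge1$ and $(p-1)(q-1)\ge\rho^2$, then $\Pr[x\in A,\,y\in B]\le\alpha^{1/p}\beta^{1/q}$.
\end{fact}

\begin{thebibliography}{BIKSZ23}\small
\bibitem[ACSS20]{ACSS20} J.~Alman, T.~Chu, A.~Schild, Z.~Song. Algorithms and hardness for linear algebra on geometric graphs. FOCS 2020.
\bibitem[AIP06]{AIP06} A.~Andoni, P.~Indyk, M.~P\v{a}tra\c{s}cu. On the optimality of the dimensionality reduction method. FOCS 2006.
\bibitem[ALRW17]{ALRW17} A.~Andoni, T.~Laarhoven, I.~Razenshteyn, E.~Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.
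\bibitem[BC03]{BC03} M.~B\u{a}doiu, K.~Clarkson. Smaller core-sets for balls. SODA 2003.
\bibitem[BIKSZ23]{BIKSZ23} A.~Bakshi, P.~Indyk, P.~Kacham, S.~Silwal, S.~Zhou. Subquadratic algorithms for kernel matrices via kernel density estimation. ICLR 2023. arXiv:2212.00642.
\bibitem[BIMW21]{BIMW21} A.~Backurs, P.~Indyk, C.~Musco, T.~Wagner. Faster kernel matrix algebra via density estimation. ICML 2021.
\bibitem[BIW19]{BIW19} A.~Backurs, P.~Indyk, T.~Wagner. Space and time efficient kernel density estimation in high dimensions. NeurIPS 2019.
\bibitem[Cho+21]{Cho21} K.~Choromanski et al. Rethinking attention with Performers. ICLR 2021.
\bibitem[CKNS20]{CKNS20} M.~Charikar, M.~Kapralov, N.~Nouri, P.~Siminelakis. Kernel density estimation through density constrained near neighbor search. FOCS 2020.
\bibitem[CS17]{CS17} M.~Charikar, P.~Siminelakis. Hashing-based-estimators for kernel density in high dimensions. FOCS 2017.
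\bibitem[HJMR10]{HJMR10} P.~Harsha, R.~Jain, D.~McAllester, J.~Radhakrishnan. The communication complexity of correlation. IEEE Trans.\ Inf.\ Theory, 2010.
\bibitem[IM98]{IM98} P.~Indyk, R.~Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC 1998.
\bibitem[KOR00]{KOR00} E.~Kushilevitz, R.~Ostrovsky, Y.~Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM J.\ Comput., 2000.
\bibitem[Man25]{Trade} Faster kernel density estimation via hashing based time--space tradeoffs. Manuscript, 2025 (cited from memory; not used in any proof).
\bibitem[MS23]{MS23} P.~Macgregor, H.~Sun. Fast approximation of similarity graphs with kernel density estimation. NeurIPS 2023.
\bibitem[OD14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Qua21]{Qua21} K.~Quanrud. Spectral sparsification of metrics and kernels. SODA 2021.
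\bibitem[RL09]{RL09} M.~Raginsky, S.~Lazebnik. Locality-sensitive binary codes from shift-invariant kernels. NIPS 2009.
\bibitem[RR07]{RR07} A.~Rahimi, B.~Recht. Random features for large-scale kernel machines. NIPS 2007.
\bibitem[SC20]{SC20} M.~Scetbon, M.~Cuturi. Linear time Sinkhorn divergences using positive features. NeurIPS 2020.
\bibitem[SS11]{SS11} D.~Spielman, N.~Srivastava. Graph sparsification by effective resistances. SIAM J.\ Comput., 2011.
\bibitem[SSX25]{SSX25} R.~Shah, S.~Silwal, H.~Xu. Even faster kernel matrix linear algebra via density estimation. arXiv:2510.02540.
\bibitem[ST14]{ST14} D.~Spielman, S.-H.~Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM J.\ Matrix Anal.\ Appl., 2014.
\bibitem[Tro12]{Tro12} J.~Tropp. User-friendly tail bounds for sums of random matrices. Found.\ Comput.\ Math., 2012.
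\bibitem[Val15]{Val15} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. J.~ACM, 2015.
\bibitem[vLRH14]{vLRH14} U.~von Luxburg, A.~Radl, M.~Hein. Hitting and commute times in large random neighborhood graphs. JMLR, 2014.
\bibitem[Wyn75]{Wyn75} A.~Wyner. The common information of two dependent random variables. IEEE Trans.\ Inf.\ Theory, 1975.
\end{thebibliography}

\end{document}
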